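# Block-sparse recovery from the subspaces of redundant blocks alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block orthogonal matching pursuit (BOMP) scores a block by its correlation with the residual. Its version for redundant blocks, BOMPR, uses only the subspace spanned by the block. We ask what this change loses, assuming only that BOMP recovers every block $K$-sparse signal without a false selection.

For blocks of rank one and $4k\le K$, BOMPR recovers every block $k$-sparse signal within $4k$ iterations. For blocks of rank two, it can miss both blocks of a 2-sparse signal and stop on a wrong support, however large $K$ is.

The subspaces do suffice when they are examined in pairs. If the assumption holds for any number of measurement vectors and $K\ge 122k+162$, an exchange algorithm that sees only the subspaces recovers every block $k$-sparse signal. It also fits arbitrary data with $121k+160$ blocks at least as well as the best $k$ blocks do. These constants are independent of the ranks of the blocks and of the angles between them. Under the single-vector assumption our bounds lose a factor of order $\min\{d,k\}$, where $d$ is the largest rank. If the assumption is made for the rule that scores a block by its best column, no polynomial-time algorithm has such an approximation guarantee, unless the exponential time hypothesis fails.

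**Keywords:** Block-sparse; Redundant blocks; Orthogonal matching pursuit; Multiple measurement vectors; Exact recovery condition

## 1. Introduction

In block-sparse representation, the data are modeled as

$$Y=AX,\qquad A=[A[1]\ \cdots\ A[M]], \tag{1}$$

where only a few blocks of the dictionary $A$ contribute. The matrix $Y$ has one column in the single measurement vector (SMV) model and any number of columns in the multiple measurement vectors (MMV) model.

Greedy algorithms for (1) select blocks by their correlation with the residual. Tropp [1] characterized the success of orthogonal matching pursuit (OMP) by an exact recovery condition. Eldar, Kuppinger and Bölcskei [2] gave a sufficient condition of the same kind for block OMP (BOMP). Wen et al. [4] found the sharp condition in terms of the block restricted isometry property (RIP) of [3].

A block is redundant if its columns are linearly dependent, as happens when it consists of many samples from one subspace. Elhamifar and Vidal [5] treated such blocks by convex programming. Fu, Li, Zhang and Zou [6] proposed the greedy algorithms BOMPR and BMMVR, which work with the subspaces of the blocks, and analyzed them under block RIP.

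Passing from a block to its subspace discards the distribution of the columns inside the subspace. This raises a question that we have not found in the literature:

*If the correlation rule succeeds with the given blocks, can sparse signals still be recovered efficiently from the subspaces alone, and does BOMPR do so?*

RIP theory does not settle this, because the correlation rule can succeed when the angles between the subspaces are arbitrarily small. The restricted condition number is then large in every choice of bases. The guarantees for OMP with extra iterations [7] and for exchange and thresholding methods [8,9] deteriorate with that number.

The closest results without a condition number concern scalar Gaussian features. Kelner, Koehler, Meka and Moitra [10] used electrical networks to analyze regression when the features and the response are jointly walk-summable. Kelner, Koehler, Meka and Rohatgi treated dependency graphs of small treewidth [11] and covariances with few outlying eigenvalues [12].

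Our contributions are the following.

First, we show that the answer for BOMPR changes between ranks one and two. For rank one, it makes at most $3k$ false selections on block $k$-sparse signals with $4k\le K$, and $k-2$ can occur (Theorem 1). For rank two, it can select every false block and no true one (Theorem 2).

Second, we show that if the correlation rule succeeds in the MMV model, then among any $n\le K+1$ subspaces some pair captures a fraction $1/(3n-2)$ of the energy captured by all of them (Theorem 3). The main point is that this fraction does not depend on the block rank $d$. It yields an algorithm that uses only the subspaces and loses only an absolute constant factor in sparsity (Theorem 4). Under the SMV assumption we obtain a factor of order $\min\{d,k\}$ instead.

Third, we show that independence of $d$ is not a formal consequence of greedy success. For another natural score, which agrees with that of BOMP on single-column blocks, the approximation guarantee is computationally impossible under the exponential time hypothesis (Theorem 5).

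Section 2 compares BOMPR with BOMP. Section 3 presents the exchange algorithm. Section 4 discusses the role of the score, and Section 5 concludes.

We use the following notation. All matrices are real and all blocks are nonzero. $S_i$ is the range of $A[i]$, $d_i=\dim S_i$ and $d=\max_i d_i$. For an index set $\Lambda$, we put $S_\Lambda=\sum_{i\in\Lambda}S_i$, and $P_\Lambda$ is the orthogonal projection onto $S_\Lambda$. We write $R\subset S$ if all columns of $R$ lie in $S$. The symbols $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\operatorname{dist}$ refer to the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ is the spectral norm. The positive semidefinite order is $\preceq$.

## 2. BOMPR versus BOMP

In this section we state the assumption on the correlation rule and examine how much of its success BOMPR inherits.

### 2.1. Preliminaries on exact dictionaries

Both rules start from $T=\varnothing$. While the residual $R=(I-P_T)Y$ is nonzero, they add to $T$ an index of largest score. The score is

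$$\|A[i]^TR\|\quad\text{(correlation rule)},\qquad \|P_iR\|\quad\text{(subspace rule)}.$$

For one measurement vector the correlation rule is BOMP. Throughout, BOMPR and BMMVR mean the subspace rule for one and for several vectors.

**Definition 1.** The dictionary $A$ is *MMV $K$-exact* if

$$\|A[j]^TR\|<\max_{l\in\Lambda}\|A[l]^TR\| \tag{2}$$

whenever $|\Lambda|\le K$, $j\notin\Lambda$ and $0\ne R\subset S_\Lambda$. It is *SMV $K$-exact* if this holds for all such $R$ with one column.

**Remark 1.** Condition (2) says precisely that the correlation rule makes no false selection on any $Y\subset S_\Lambda$, however ties are broken. Under (2), all residuals stay in $S_\Lambda$. If (2) fails, take $Y=R$.

The condition of [2] requires $P_\Lambda A[j]=\sum_{l\in\Lambda}A[l]C_l$ with $\sum_l\|C_l\|_{\rm op}<1$. Imposed on all supports of size at most $K$, it implies MMV $K$-exactness, since $A[j]^TR=\sum_lC_l^TA[l]^TR$.

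The correlation score depends only on $A[i]A[i]^T$. We therefore fix matrices $B_i$ with $d_i$ independent columns and $B_iB_i^T=A[i]A[i]^T$.

**Lemma 1.** *Let $A$ be SMV $K$-exact and $2\le|\Sigma|\le K+1$. Then $B=[B_j]_{j\in\Sigma}$ has full column rank. Let $H=(B^TB)^{-1}$, let $D$ be its block diagonal part, and let $J=I-D^{-1}H$.*

*(a) For every block vector $f$ and every $j$, $\ \|(Jf)_j\|\le\max_{l\ne j}\|f_l\|$.*

*(b) For $Z=\sum_jB_jX_j$, we have $\operatorname{dist}^2(Z,S_{\Sigma\setminus j})=\langle X_j,H_{jj}^{-1}X_j\rangle$. The sum of these numbers over $j$ is at most $2\|Z\|^2$.*

*(c) If $A$ is MMV $K$-exact, there are numbers $p_{jl}>0$ for $l\neq j$ such that $\sum_{l\ne j}p_{jl}=1$ and*

$$\|(Jf)_j\|^2\le\sum_{l\ne j}p_{jl}\|f_l\|^2\quad\text{for all } f. \tag{3}$$

**Proof.** Suppose that $\sum_{l\in\Lambda}B_lx_l=0$ is a nontrivial relation with $\Lambda\subseteq\Sigma$ minimal. Choose $j\in\Lambda$ with $\|x_j\|$ smallest. By minimality, there is $r\in S_{\Lambda\setminus j}$ with $B_l^Tr=x_l/\|x_l\|$ for all $l\in\Lambda\setminus j$. Then (2) gives

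$$\sum_{l\in\Lambda\setminus j}\|x_l\|=-\langle x_j,B_j^Tr\rangle<\|x_j\|,$$

a contradiction. So $B$ has full column rank.

The map $r\mapsto f=B^Tr$ is now a bijection from $S_\Sigma$ onto the block vectors, with $r=BHf$ and $\|r\|^2=\langle f,Hf\rangle$. Moreover,

$$r\in S_{\Sigma\setminus j}\iff (Hf)_j=0\iff f_j=(Jf)_j. \tag{4}$$

Since $J_{jj}=0$, we may replace $f_j$ by $(Jf)_j$ without changing $(Jf)_j$. Thus (2) gives (a).

By (a), the spectral radius of $J$ is at most one. Hence $H\preceq2D$, or equivalently $D^{-1}\preceq2B^TB$. Together with the Schur complement formula $H_{jj}^{-1}=B_j^T(I-P_{\Sigma\setminus j})B_j$, this gives (b).

For (c), consider the bilinear function

$$\operatorname{tr}\Big[W\Big(\sum_{l\ne j}p_lB_lB_l^T-B_jB_j^T\Big)\Big].$$

Here $p$ is a probability vector, and $W\succeq0$ has trace one and range in $S_{\Sigma\setminus j}$. Writing $W=RR^T$, we see from (2) that the maximum over $p$ is positive for every $W$. By compactness and the minimax theorem, one $p$ makes the minimum over $W$ positive. A small perturbation makes all its entries positive, and (4) gives (3). ∎

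The proof of (c) is the standard argument for Pietsch domination [13].

### 2.2. Blocks of rank one

**Theorem 1.** *Let $A$ be SMV $K$-exact with $d=1$. If $Y\subset S_\Gamma$, $|\Gamma|=k\ge1$ and $4k\le K$, then the subspace rule selects at most $3k$ indices outside $\Gamma$. It stops within $4k$ iterations and recovers the components of $Y$ in the subspaces.*

**Proof.** Suppose that it selects $3k+1$ false indices. Let $W$ consist of the first $3k+1$, and apply Lemma 1 to $\Sigma=\Gamma\cup W$. Put $\phi_j=\|B_j\|$. The Gram matrix $\hat G$ of the unit vectors $B_j/\phi_j$ has entries of modulus at most one, and its inverse has entries $\hat H_{jl}=\phi_j\phi_lH_{jl}$.

Let $h_W$ and $h_\Gamma$ be the sums of $\hat H_{jj}$ over $W$ and over $\Gamma$. Let $\alpha,\beta,\sigma$ be the sums of $|\hat H_{jl}|$ over unordered pairs of distinct indices inside $W$, between $W$ and $\Gamma$, and inside $\Gamma$, respectively.

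Lemma 1(a) says that $H_{jj}\ge\sum_{l\ne j}|H_{jl}|$. Multiplying by $\phi_j^2$, summing, and using $\phi_j^2+\phi_l^2\ge2\phi_j\phi_l$, we get

$$h_W+h_\Gamma\ge2(\alpha+\beta+\sigma). \tag{5}$$

When $j\in W$ is selected, the residual satisfies $R\subset S_{\Sigma\setminus j}$. By (4), the rows $g_l=B_l^TR/\phi_l$ satisfy $\sum_l\hat H_{jl}g_l=0$. The selection rule gives $\|g_l\|\le\|g_j\|\ne0$, and $g_l=0$ if $l$ was selected earlier. Hence $\hat H_{jj}$ is at most the sum of $|\hat H_{jl}|$ over $l\in\Gamma$ and the later $l\in W$. Summing over $j$ and using (5),

$$h_W\le\alpha+\beta,\qquad h_\Gamma\ge\alpha+\beta+2\sigma .$$

Put $c=\sum_{j\in W,\,l\in\Gamma}\hat H_{jl}\hat G_{jl}$, so that $\beta+c\ge0$. Sum the identity $\sum_l\hat H_{jl}\hat G_{jl}=1$ over $j\in W$, and separately over $j\in\Gamma$. This gives

$$|W|\le h_W+2\alpha+c\le3\alpha+(\beta+c),\qquad k\ge h_\Gamma-2\sigma+c\ge\alpha+(\beta+c).$$

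Thus $|W|\le3k$, a contradiction.

No index is selected twice, so the rule stops with $Y\subset S_T$ and $|T\cup\Gamma|\le4k$. These subspaces are independent by Lemma 1, so the components found are the true ones. ∎

**Remark 2.** The linear order is attained. Let $k\ge3$, $w=k-2$, and choose $\theta\in(0,1)$ with $\theta^2(k-1)>w$. Take $k$ true and $w$ false columns with inverse Gram matrix

$$\begin{pmatrix}wI_k&-\theta\mathbf 1\mathbf 1^T\\-\theta\mathbf 1\mathbf 1^T&kI_w\end{pmatrix}.$$

By (4), each correlation outside a support is at most $\theta$ times the largest correlation. So the dictionary is exact of every order.

With $\zeta=\theta^2/(1-\theta^2)$, the squared norms of the true and false columns are $(k+\zeta)/(kw)$ and $(w+\zeta)/(kw)$. Let $y$ be the sum of the true columns. While only false columns have been selected, the true columns have a common correlation $c\neq 0$ with the residual, and each unselected false column has correlation $\theta c$. Since $\theta^2(k+\zeta)>w+\zeta$, BOMPR selects all $k-2$ false columns first.

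### 2.3. Blocks of rank two

**Theorem 2.** *For every $K\ge2$ and $n\ge3K$, there is an MMV $K$-exact dictionary with $M=n+2$ blocks that has the following properties.*

*(a) Each block consists of three unit vectors spanning a plane.*

*(b) For some nonzero $y\in S_1+S_2$, BOMPR selects exactly the blocks $3,\dots,M$ and stops with zero residual.*

**Proof.** *Construction.* Take orthonormal vectors $e_0,\dots,e_M$. In their orthogonal complement take $\eta_3,\dots,\eta_M$ with $\langle\eta_i,\eta_j\rangle=\delta_{ij}-1/n$, so that $\sum_j\eta_j=0$. For small $\epsilon>0$, put

$$y=e_1-e_2,\qquad a_j=e_0+\epsilon e_j\quad(1\le j\le M),\qquad b_j=\eta_j+\epsilon y\quad(j\ge3).$$

Let $b_1,b_2$ have the same length as $b_3$, and let them be orthogonal to each other and to all preceding vectors. Then $a_j\perp b_j$ for every $j$. Set

$$B_j=[a_j\ \ \tau b_j],\qquad \tau^2=\frac1{54K}.$$

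Note that $y=(a_1-a_2)/\epsilon\in S_1+S_2$.

With hats denoting normalization, let $A[j]$ have the columns $\hat a_j$ and $\hat a_j\cos\varphi\pm\hat b_j\sin\varphi$. Choose $\varphi$ so that

$$\frac{2\sin^2\varphi}{1+2\cos^2\varphi}=\frac{\tau^2\|b_j\|^2}{\|a_j\|^2}.$$

Then $A[j]A[j]^T$ is a multiple of $B_jB_j^T$, with a factor independent of $j$. We may therefore compute scores with $B_j$.

*Exactness.* Let $|\Lambda|=k\le K$ and $0\ne r=\sum_{l\in\Lambda}(\alpha_la_l+\beta_lb_l)$. Set $\alpha_l=\beta_l=0$ for block indices outside $\Lambda$. Put

$$\alpha=\sum_l\alpha_l,\qquad \beta=\sum_{l\ge3}\beta_l,\qquad z_l=\langle y,e_l\rangle.$$

The correlations $f_l=\langle r,a_l\rangle$ and $g_l=\langle r,b_l\rangle$ satisfy

$$f_l=\alpha+\epsilon^2(\alpha_l+z_l\beta)\quad(\text{all }l),\qquad g_l=\beta_l+f_1-f_2-\beta/n\quad(l\ge3). \tag{6}$$

Also $g_l=0$ for $l\in\{1,2\}\setminus\Lambda$.

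Let $\bar f$ and $v^2$ be the mean and variance of $f_l$ over $\Lambda$, and let $u^2$ be the mean of $g_l^2$ over $\Lambda$, with $u,v\ge0$. The mean squared score over $\Lambda$ is

$$\bar f^2+v^2+\tau^2u^2>0. \tag{7}$$

Fix $j\notin\Lambda$, and put $\theta=k/(k+\epsilon^2)$ and $\Delta=|f_1-f_2|$. Averaging the first identity in (6) over $\Lambda$ gives

$$|f_j-\theta\bar f|\le2\epsilon^2|\beta|. \tag{8}$$

This holds for every index outside $\Lambda$, while $|f_l-\bar f|\le\sqrt K\,v$ for $l\in\Lambda$. Hence

$$\Delta\le2\sqrt K\,v+2\epsilon^2(|\bar f|+2|\beta|).$$

Sum the second identity in (6) over the indices $l\ge3$ in $\Lambda$. There are at most $K\le n/3$ of them, so

$$|\beta|\le\tfrac32K(u+\Delta).$$

From now on, the constants in $O(\cdot)$ depend only on $K$. For small $\epsilon$, the last two bounds imply

$$\Delta\le2\sqrt K\,v+O\big(\epsilon^2(|\bar f|+u+v)\big),\qquad |\beta|=O(u+v+\epsilon^2|\bar f|).$$

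By (6), $|g_j|\le\Delta+|\beta|/n\le\frac12u+\frac32\Delta$. Therefore

$$g_j^2\le\tfrac34u^2+27Kv^2+O\big(\epsilon^4(\bar f^2+u^2+v^2)\big).$$

By (8) and convexity, $f_j^2\le\theta\bar f^2+4\epsilon^4\beta^2/(1-\theta)$, where $1-\theta\ge\epsilon^2/(K+1)$. Combining these estimates,

$$f_j^2+\tau^2g_j^2\le\Big(1-\frac{\epsilon^2}{K+1}+O(\epsilon^4)\Big)\bar f^2+\Big(\frac12+O(\epsilon^2)\Big)v^2+\Big(\frac34+O(\epsilon^2)\Big)\tau^2u^2 .$$

For small $\epsilon$ this is strictly less than (7). Summing over the columns of $R$ proves (2).

*The run of BOMPR.* Assume also that $\omega=1/n-2\epsilon^2>0$. For $i,j\ge3$ we have $\langle b_i,b_j\rangle=\delta_{ij}-\omega$ and $\langle y,b_j\rangle=2\epsilon$. For $j\ge3$, the vector $a_j$ is orthogonal to $y$ and to every $b_i$. So if the selected set $T$ consists of $t$ false blocks, the residual is

$$r=y-c\sum_{l\in T}b_l,\qquad c=\frac{2\epsilon}{1-t\omega}.$$

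Let $t<n$. An unselected false block has $\langle r,b_j\rangle=c\ge2\epsilon$ and $\|b_j\|<1$, so its score exceeds $2\epsilon$. For $i=1,2$ we have $\langle r,b_i\rangle=0$ and $|\langle r,a_i\rangle|=\epsilon|1-ct\epsilon|$, where

$$ct\epsilon=\frac{2t\epsilon^2}{1-t/n+2t\epsilon^2}\in[0,1).$$

The true blocks thus have scores at most $\epsilon$, and another false block is selected. At $t=n$ the residual vanishes, because $\sum_{l\ge3}b_l=n\epsilon y$. ∎

## 3. Recovery by exchanging pairs of subspaces

In this section we show that the failure in Theorem 2 can be repaired without looking inside the blocks. We bound the gain from adding two subspaces and the cost of deleting one, and then combine the two bounds.

### 3.1. The gain from a pair

**Theorem 3.** *Let $2\le n=|\Sigma|\le K+1$. For any matrix $R$, put $\mu=\max_{i\ne j\in\Sigma}\|P_{\{i,j\}}R\|^2$.*

*(a) If $A$ is MMV $K$-exact, then $\|P_\Sigma R\|^2\le(3n-2)\mu$.*

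*(b) If $A$ is SMV $K$-exact, then $\|P_\Sigma R\|^2\le n\min\{d,(n-1)/2\}\,\mu$.*

Orthogonal blocks show that the factor in (a) must be at least $n/2$. No such bound holds for single blocks: in Theorem 2, $\|y\|^2=2$ while $\|P_1y\|,\|P_2y\|\le\epsilon$. The inequality is a block form of the weak-learning property studied in [12].

We use Foster's theorem [14]. In a connected network on $n$ vertices with conductances $c_{ih}$, define the effective resistance $\Omega_{jl}$ by

$$\frac1{\Omega_{jl}}=\min\Big\{\sum_{\{i,h\}}c_{ih}(g_i-g_h)^2:\ g_j=0,\ g_l=1\Big\}.$$

The theorem states that $\sum_{\{j,l\}}c_{jl}\Omega_{jl}=n-1$.

Using resistances to control variances after conditioning on one variable is an idea of [10]. For blocks, the difficulty is that the matrices $H_{jl}$ do not define a scalar network. Steps 1 and 2 below compare $H$ with one scalar network in all directions at once.

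**Proof of Theorem 3(a).** Use the notation of Lemma 1, and set $p_{jj}=0$. The stochastic matrix $(p_{jl})$ is irreducible, so there are $\pi_j>0$ with $\sum_j\pi_jp_{jl}=\pi_l$. Give $\Sigma$ the conductances

$$c_{jl}=\tfrac12(\pi_jp_{jl}+\pi_lp_{lj}).$$

*Step 1: splitting the form $H$.* Define

$$q_j(f)=\|f_j\|^2-2\langle f_j,(Jf)_j\rangle+\sum_lp_{jl}\|f_l\|^2 .$$

By (3), $q_j(f)\ge\|f_j-(Jf)_j\|^2\ge0$. Let $V$ be the positive definite block diagonal matrix with blocks $\pi_jH_{jj}^{-1}$. Stationarity of $\pi$ gives

$$\sum_j\pi_jq_j(f)=2\sum_j\pi_j\langle f_j,f_j-(Jf)_j\rangle=2\langle Vf,Hf\rangle .$$

Along the curve $f(t)=e^{-tV}f$, the right side equals $-\frac{d}{dt}\langle f(t),Hf(t)\rangle$. Hence

$$\langle f,Hf\rangle=\sum_jQ_j(f),\qquad Q_j(f)=\pi_j\int_0^\infty q_j(e^{-tV}f)\,dt. \tag{9}$$

Each $Q_j$ is a positive semidefinite quadratic form. If $f_j=0$, then $f_j(t)=0$ for all $t$, and integration gives

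$$Q_j(f)=\sum_{l\ne j}\frac{\pi_jp_{jl}}{2\pi_l}\langle f_l,H_{ll}f_l\rangle . \tag{10}$$

*Step 2: comparison with the network.* We claim that if $l\neq j$ and $f_j=0$, then

$$\langle f_l,H_{ll}f_l\rangle\le2\pi_l\Omega_{jl}\langle f,Hf\rangle . \tag{11}$$

Let $1/\lambda$ be the maximum of $\langle f_l,H_{ll}f_l\rangle/\langle f,Hf\rangle$ over nonzero $f$ with $f_j=0$. Take a maximizer with $\|f_l\|=1$. The Lagrange conditions are

$$(Jf)_i=f_i\quad(i\ne j,l),\qquad (Jf)_l=(1-\lambda)f_l .$$

Put $g_i=\|f_i\|^2$, so that $g_j=0$ and $g_l=1$. By (3),

$$g_i\le\sum_hp_{ih}g_h\quad(i\ne j,l),\qquad (1-\lambda)^2\le\sum_hp_{lh}g_h.$$

Using stationarity once more,

$$\frac1{\Omega_{jl}}\le\sum_{\{i,h\}}c_{ih}(g_i-g_h)^2=\sum_i\pi_ig_i\Big(g_i-\sum_hp_{ih}g_h\Big)\le\pi_l\big(1-(1-\lambda)^2\big)\le2\lambda\pi_l .$$

This proves (11).

*Step 3: summation.* Extend all quadratic forms to matrices by summing over columns. Fix $j$, put $a=\|P_jR\|$, and split $F=B^TR$ as

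$$F=B^TP_jR+F',\qquad F'=B^T(I-P_j)R .$$

By (9), $Q_j(B^TP_jR)\le a^2$.

We have $F'_j=0$. For $l\ne j$, the matrix $B^T(P_{\{j,l\}}-P_j)R$ has $j$th block zero and $l$th block $F'_l$. The value of the form $H$ on this matrix is $\|(P_{\{j,l\}}-P_j)R\|^2\le\mu-a^2$. Applying (11) to it and substituting in (10), we get

$$Q_j(F')\le\ell_j(\mu-a^2),\qquad \ell_j=\sum_{l\ne j}\pi_jp_{jl}\Omega_{jl}.$$

The triangle inequality for $\sqrt{Q_j}$ and the Cauchy–Schwarz inequality give

$$Q_j(F)\le\Big(a+\sqrt{\ell_j(\mu-a^2)}\Big)^2\le(1+\ell_j)\mu .$$

By Foster's theorem, $\sum_j\ell_j=2(n-1)$. Since $\|P_\Sigma R\|^2=\langle F,HF\rangle=\sum_jQ_j(F)$, part (a) follows. ∎

**Proof of Theorem 3(b).** By Lemma 1(b), deleting a suitable index from a set of size $t$ retains at least a fraction $1-2/t$ of the captured energy. Since $\prod_{t=3}^n(1-2/t)=1/\binom n2$, we get $\|P_\Sigma R\|^2\le\binom n2\mu$.

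For the other bound, let $C=B^T(\mu I-RR^T)B$. By the definition of $\mu$, each principal submatrix of $C$ on two blocks is positive semidefinite. Hence, for $j\ne l$,

$$C_{jl}=Z_j\Theta_{jl}Z_l,\qquad Z_j=C_{jj}^{1/2},\qquad \|\Theta_{jl}\|_{\rm op}\le1,\qquad \Theta_{lj}=\Theta_{jl}^T.$$

On tuples of matrices $U_j\in\mathbb R^{d_j\times d_j}$, define

$$(\mathcal TU)_j=\sum_{l\ne j}J_{jl}U_l\Theta_{lj}.$$

By Lemma 1(a), $\mathcal T$ does not increase $\max_j\|U_j\|_{\rm op}$. Since $H_{jj}J_{jl}=-H_{jl}$ for $l\neq j$, it is self-adjoint for the inner product $[U,U']=\sum_j\operatorname{tr}(U_j^TH_{jj}U'_j)$. Its eigenvalues therefore lie in $[-1,1]$, and

$$0\le[Z,Z-\mathcal TZ]=\operatorname{tr}(HC)=\mu\sum_{j\in\Sigma}d_j-\|P_\Sigma R\|^2 .$$

This gives $\|P_\Sigma R\|^2\le nd\mu$. ∎

### 3.2. The cost of a deletion

**Lemma 2.** *Let $A$ be SMV $K$-exact, $|T|>|\Gamma|\ge1$ and $|T\cup\Gamma|\le K+1$. For every $Z\subset S_T$,*

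$$\min_{l\in T}\operatorname{dist}^2(Z,S_{T\setminus l})\le\frac4{|T|-|\Gamma|}\operatorname{dist}^2(Z,S_\Gamma).$$

**Proof.** Let $B,H,J$ belong to $\Sigma=T\cup\Gamma$, and let $\tilde H$ be the inverse Gram matrix belonging to $T$. It is a Schur complement of $H$, so $\tilde H_{ll}\preceq H_{ll}$. For $l\in T$, let $1-\rho_l\in(0,1]$ be the least eigenvalue of $H_{ll}^{-1}\tilde H_{ll}$, and let $z_l$ be a unit eigenvector for it.

Choose $r_l\in S_T$ with $B_l^Tr_l=z_l$ and $B_i^Tr_l=0$ for $i\in T\setminus l$. Put $f=B^Tr_l$. The $l$th coefficient block of $r_l$ is $(Hf)_l=\tilde H_{ll}z_l$, so $(Jf)_l=\rho_lz_l$. Lemma 1(a) gives

$$\rho_l^2\le\sum_{i\in\Gamma\setminus T}\|B_i^Tr_l\|^2 .$$

Every signed sum $\sum_{l\in T}\pm r_l$ has correlation score one on each block of $T$. By (2), its score on each $i\in\Gamma\setminus T$ is at most one. Averaging the squared score over the signs gives $\sum_l\|B_i^Tr_l\|^2\le1$. Hence $\sum_l\rho_l^2\le|\Gamma\setminus T|$, and

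$$\sum_{l\in T\setminus\Gamma}(1-\rho_l)\ge\frac12\sum_{l\in T\setminus\Gamma}(1-\rho_l^2)\ge\frac{|T|-|\Gamma|}2. \tag{12}$$

Write $Z=\sum_{l\in T}B_lX_l$. The matrix $Z-P_\Gamma Z$ has the same coefficients as $Z$ on $T\setminus\Gamma$. Also $(1-\rho_l)\tilde H_{ll}^{-1}\preceq H_{ll}^{-1}$. Applying Lemma 1(b) to $T$ and to $\Sigma$,

$$\sum_{l\in T\setminus\Gamma}(1-\rho_l)\operatorname{dist}^2(Z,S_{T\setminus l})\le\sum_{l\in T\setminus\Gamma}\langle X_l,H_{ll}^{-1}X_l\rangle\le2\|Z-P_\Gamma Z\|^2 .$$

Together with (12), this proves the lemma. ∎

### 3.3. The algorithm and its recovery condition

Put $E(T)=\|Y-P_TY\|^2$. For $1\le k\le M$, put $E_k=\min_{|\Gamma|=k}E(\Gamma)$.

**Algorithm 1 (pair exchange).** The input consists of $Y$, the subspaces $S_i$ and an integer $s$. Start with $T_0=\varnothing$. Given $T_t$, proceed as follows.

1. Choose indices $i,j$, not necessarily distinct, minimizing $E(T_t\cup\{i,j\})$. Set $U=T_t\cup\{i,j\}$.
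2. While $|U|>s$, delete the index whose removal increases $E(U)$ least.
3. If $E(U)<E(T_t)$, set $T_{t+1}=U$. Otherwise stop, and regard the sequence as constant from then on.

In applications the data are often compressed first, so we allow a linear map $\Phi$ in front of the exact dictionary. The uncompressed case is $\Phi=I$ and $\kappa=1$.

**Theorem 4.** *Let $A=\Phi A_0$, where $\|v\|^2\le\|\Phi v\|^2\le\kappa\|v\|^2$ on every sum of at most $K$ block subspaces of $A_0$. Assume one of the following.*

- *$A_0$ is MMV $K$-exact. In this case put $\gamma=3k+4$.*
- *$A_0$ is SMV $K$-exact. In this case put $\gamma=(k+2)\min\{d,(k+1)/2\}$.*

*Let $s\ge k+40\kappa^2\gamma$ and $K\ge s+k+2$. Then for every $Y$, Algorithm 1 run on the subspaces of $A$ satisfies $|T_t|\le s$ and*

$$E(T_t)\le E_k+\Big(1-\frac1{5\kappa\gamma}\Big)^t\|Y\|^2. \tag{13}$$

*When it stops, $E(T_t)\le E_k$.*

The proof balances gains against deletion costs, as in the replacement analysis of [8]. Theorem 3 and Lemma 2 take the place of the restricted eigenvalue bounds used there.

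**Proof.** We first show that if $T\subseteq\Sigma$, $|\Sigma|\le K$ and $|\Sigma\setminus T|\le k+2$, then

$$E(T)-E(\Sigma)\le\kappa\gamma\max_{i,j\in\Sigma}\big(E(T)-E(T\cup\{i,j\})\big). \tag{14}$$

We may assume that $n=|\Sigma\setminus T|\ge2$. Use a superscript $0$ for the subspaces and projections of $A_0$.

The blocks $(I-P_T^0)A_0[l]$, $l\in\Sigma\setminus T$, are nonzero by Lemma 1. A matrix in the span of those indexed by $\Lambda$ lies in $S^0_{T\cup\Lambda}$ and is orthogonal to $S_T^0$. Its scores on $T$ vanish, and its other scores are the same for the projected and the original blocks. So the projected blocks form an $(n-1)$-exact dictionary in the same sense as $A_0$. Theorem 3 gives

$$\|P_\Sigma^0R_0\|^2\le\gamma\max_{i,j\in\Sigma}\|P^0_{T\cup\{i,j\}}R_0\|^2\qquad\text{whenever } P_T^0R_0=0 .$$

Take $R=(I-P_T)Y$ and $R_0=\Phi^TR$. For a vector $r$,

$$\|P_\Lambda r\|=\max_{0\ne v\in S_\Lambda^0}\frac{\langle\Phi^Tr,v\rangle}{\|\Phi v\|}.$$

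Hence $\|P_\Lambda R\|^2\le\|P_\Lambda^0R_0\|^2\le\kappa\|P_\Lambda R\|^2$ for $|\Lambda|\le K$. Since $\|P_\Lambda R\|^2=E(T)-E(\Lambda)$ for $\Lambda\supseteq T$, inequality (14) follows.

The map $\Phi$ changes squared distances within a sum of at most $K$ subspaces by a factor in $[1,\kappa]$. So Lemma 2 holds for $A$ with $4\kappa$ in place of $4$, provided $|T\cup\Gamma|\le K$.

Now let $\Gamma$ attain $E_k$, and suppose that $T=T_t$ has $E(T)>E_k$. Let $T^+$ be the set produced by step 1, and put

$$\Sigma=T^+\cup\Gamma,\qquad g=E(T)-E(T^+),\qquad \Delta=E(T)-E(\Sigma).$$

Then $|\Sigma|\le s+k+2\le K$, and (14) gives

$$0<E(T)-E_k\le\Delta\le\kappa\gamma g .$$

Consider $U\subseteq T^+$ with $|U|>s$ and $E(U)\le E(T)$. Both $P_UY$ and $P_\Gamma Y$ are within distance $\sqrt\Delta$ of $P_\Sigma Y$. Thus $\operatorname{dist}^2(P_UY,S_\Gamma)\le4\Delta$. Lemma 2, applied to $Z=P_UY$, gives

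$$\min_{l\in U}\big(E(U\setminus l)-E(U)\big)\le\frac{16\kappa\Delta}{s-k}\le\frac25\,g .$$

Step 2 makes at most two deletions. The error is still below $E(T)$ after the first, so this bound applies to both. The iteration therefore decreases the error by at least

$$\frac g5\ge\frac{E(T)-E_k}{5\kappa\gamma}.$$

In particular, the algorithm does not stop while $E(T)>E_k$. Since the error never increases, (13) follows by induction. ∎

**Corollary 1.** *Let $A$ be MMV $K$-exact with $K\ge122k+162$, and take $s=121k+160$. Algorithm 1 finds a set $T$ with $|T|\le s$ and $E(T)\le E_k$. For rational $A$ and $Y$, it reaches such a set in polynomial time. For every $Y_0\subset S_\Gamma$ with $|\Gamma|\le k$,*

$$\|P_TY-Y_0\|\le2\|P_{T\cup\Gamma}(Y-Y_0)\|. \tag{15}$$

*If $Y=Y_0$, all its components in the subspaces are recovered exactly.*

**Proof.** The algorithm stops because it never revisits a set. Theorem 4 gives the first claim.

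An iteration solves $O(M^2)$ least squares problems. For rational data, every $E(T)$ is a rational number of polynomial bit length. A positive difference $E(T)-E_k$ is therefore at least $2^{-\mathrm{poly}}$ in the input length. By (13), polynomially many iterations suffice.

Put $Z=P_TY-Y_0$. Expanding $\|(Y-Y_0)-Z\|^2\le\|Y-Y_0\|^2$ gives $\|Z\|^2\le2\langle Y-Y_0,Z\rangle$. Since $Z\subset S_{T\cup\Gamma}$, this implies (15). The last claim follows from the independence of the subspaces indexed by $T\cup\Gamma$. ∎

**Remark 3.** Corollary 1 needs no margin in (2) and no lower bound on the angles between subspaces. For $K\geq 406$, it recovers the signal of Theorem 2 for every sufficiently small $\epsilon$.

Since the algorithm sees only the subspaces, it is enough that *some* choice of spanning vectors be exact. That choice need not be known. In Theorem 4, the compressed dictionary $\Phi A_0$ need not be exact at all.

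## 4. The role of the score

Another natural score for a block is that of its best column, $\max_a\|a^TR\|$, where $a$ ranges over the columns of the block. It agrees with the correlation score on single-column blocks. Call a dictionary *max-exact* if (2) holds with this score for all supports and all matrices $R$.

We use a theorem of Manurangsi [15]. Under the exponential time hypothesis (ETH), no polynomial-time algorithm approximates, within any constant factor, the largest number of edges induced by $k$ vertices of a given graph.

**Theorem 5.** *Assume ETH, and fix $C\ge1$. No polynomial-time algorithm, given a rational max-exact dictionary of arbitrary block ranks, a rational vector $y$ and an integer $k$, always returns a set $T$ with $|T|\le Ck$ and $E(T)\le E_k$.*

**Proof.** Take a graph with $q$ edges. We may assume that it has no isolated vertices and that $k\ge2$. Put $\epsilon=1/(2q)$, and give each edge $e$ two coordinate vectors $u_e,v_e$ of its own. The blocks correspond to the vertices. For an edge $e=\{i,j\}$ with $i<j$, put the column $u_e+\epsilon v_e$ in block $i$ and the column $u_e-\epsilon v_e$ in block $j$.

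Let $0\ne R\subset S_\Lambda$, $j\notin\Lambda$, and let $e=\{i,j\}$ be an edge. If $i\notin\Lambda$, then $R$ has no component in the plane of $e$. Otherwise that component lies along the column of block $i$. The score of the column of block $j$ is then $(1-\epsilon^2)/(1+\epsilon^2)$ times the score of the column of block $i$. So the dictionary is max-exact.

Take $y=\sum_ev_e$. If $T$ induces $e(T)$ edges and has $b(T)$ boundary edges, then

$$\|P_Ty\|^2=e(T)+\frac{\epsilon^2}{1+\epsilon^2}\,b(T). \tag{16}$$

The last term is less than one. Hence $E(T)\le E_k$ implies that $T$ induces at least as many edges as any set of $k$ vertices.

If $|T|\le k$, enlarge $T$ to size $k$. Otherwise delete vertices of least degree until $k$ remain. This retains at least a fraction $\binom k2/\binom{|T|}2\ge1/(2C^2)$ of the edges. We obtain a constant-factor approximation, contradicting [15]. ∎

For the complete graph on $n$ vertices, letting $\epsilon\to0$ in (16) shows unconditionally that the analogue of Theorem 3(a) for this score needs a factor of at least $\binom n2$.

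## 5. Conclusion

When the correlation rule is exact, replacing it by the subspace rule costs at most a linear number of iterations for blocks of rank one, but can destroy recovery for blocks of rank two. Under MMV exactness, exchanging pairs of subspaces restores recovery up to an absolute constant factor in sparsity, whatever the ranks and angles of the blocks.

Two points remain open. We have not determined whether the factor $\min\{d,k\}$ is needed under SMV exactness. Lemma 2 is already free of it, so the question concerns only Theorem 3(b). We have also not found the sharp constant in Theorem 1, where the worst number of false selections lies between $k-2$ and $3k$.
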